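# THE EXACT RADIUS IN THE CONVEXITY PRINCIPLE FOR WEAKLY CONVEX MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngai and Han extended Polyak's convexity principle to closed weakly convex multifunctions from a Hilbert space to a Banach space, under a uniform regularity condition. Without that condition, we define a critical radius, possibly zero, at each point of the domain. We prove that all smaller closed balls centered there have closed convex images. A localized form of this result contains the theorem of Ngai and Han. The radius is exact in the following sense. Suppose that both spaces have dimension at least two, and consider the multifunctions with a fixed weak convexity constant, nonempty closed values and bounded range. For the uniform Hausdorff metric, the critical radius is the lower semicontinuous envelope of the true radius of convexity, and the two radii agree on a dense $G_\delta$ set. We also obtain a convex reformulation of local programming below the critical radius.

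**Key words:** *convexity principle, weakly convex multifunction, radius of convexity, exact penalty, local programming*

**Mathematics Subject Classification:** *49J52, 49J53, 52A05, 90C26*

## 1 Introduction and Preliminaries

We start from the quantitative form of Polyak's convexity principle. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $B_Y$ is the closed unit ball of $Y$.

**Theorem 1.1** ([11]). *Let $f$ be a mapping between Hilbert spaces whose derivative is $L$-Lipschitz on $B(\bar x,R)$. If $\nu>0$ and $\|f'(\bar x)^*y\|\ge\nu\|y\|$ for all $y$, then $f(B[\bar x,\varepsilon])$ is convex for $\varepsilon<\min\{R,\nu/(2L)\}$.*

The principle has been carried over to spaces with modulus of convexity of power type two [2, 12], to uniformly and strongly convex sets [14, 7], and to sums of a convex multifunction and a $C^{1,1}$ mapping [13]. For weakly convex multifunctions, Ngai and Han proved the following.

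**Theorem 1.2** ([9, Theorem 3.1]). *Let $F$ be a closed multifunction from a Hilbert space $X$ to a Banach space $Y$, let $\bar y\in F(\bar x)$, and let $R_1,R_2,\alpha,\rho>0$. Put $U=\operatorname{gph}F\cap(B(\bar x,R_1)\times B(\bar y,R_2))$ and assume that*

(i) *either $\sup_{(x,y)\in U}\|DF(x,y)^{-1}\|<\alpha$, or $Y$ is Asplund and*
$$\inf\{\|x^*\|:\ x^*\in D^*F(x,y)(y^*),\ \|y^*\|=1,\ (x,y)\in U\}>1/\alpha;$$

(ii) *for $x_1,x_2\in B(\bar x,R_1)$ and $t\in[0,1]$,*
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\tfrac\rho2t(1-t)\|x_1-x_2\|^2B_Y.$$

*Then $F(B[\bar x,\varepsilon_1])\cap B[\bar y,\varepsilon_2]$ is convex provided that*
$$\varepsilon_1\le 1/(\alpha\rho),\qquad \varepsilon_1+\alpha\rho\varepsilon_1^2/2<R_1,\qquad \rho\varepsilon_1^2+\varepsilon_2<R_2 .$$

Here $DF(x,y)$ is the contingent derivative, whose graph is the contingent cone to $\operatorname{gph}F$ at $(x,y)$, and
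$$\|DF(x,y)^{-1}\|=\sup_{\|k\|\le1}\inf\{\|h\|:\ k\in DF(x,y)(h)\}.$$
The relation $x^*\in D^*F(x,y)(y^*)$ means that $(x^*,-y^*)$ is a Fréchet normal to the graph at $(x,y)$.

The radii in these theorems depend on a modulus of regularity, and they can be far too small. In this note we remove hypothesis (i) and determine the optimal stable radius.

- Theorem 3.1 gives convexity, closedness and an explicit description of the image below a critical radius. It contains Theorems 1.1 and 1.2, and it can give arbitrarily large radii at points where (i) fails (Example 3.5).
- Theorem 3.2 concerns multifunctions with a fixed constant $\rho$, nonempty closed values and bounded range, in dimensions at least two. In this class, no lower semicontinuous lower bound for the radius of convexity exceeds the critical radius. For a typical member, the critical radius is the true one.
- Corollary 3.4 shows that weak convexity alone gives convexity away from a boundary layer of thickness $\rho R^2/2$. The factor $1/2$ is optimal.

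The closest precedent is due to Dymarsky [6]. For quadratic mappings between Euclidean spaces he gave a radius, defined by the shortest solutions of a family of linear systems, and discussed its optimality under perturbation. Our radius is a nonsmooth, set-valued counterpart of his. Lagrangian minimizers are also used to detect hidden convexity in [4]. Convexification by a squared norm [15] and exact penalization are standard devices, as is the use of the proximal step to measure stationarity [5]. For open mapping theorems and distance functions of paraconvex multifunctions, see [8, 10].

Throughout, $X$ is a real Hilbert space, $Y$ is a real Banach space, $0<R<\infty$, and
$$\Omega=B(\bar x,R),\qquad B_\varepsilon=B[\bar x,\varepsilon],\qquad q(x)=\tfrac12\|x-\bar x\|^2 .$$
A multifunction $F:\Omega\rightrightarrows Y$ is *closed* if its graph is closed in $\Omega\times Y$. Graphs are assumed nonempty. For $t\in[0,1]$ we write $x_t=tx_1+(1-t)x_2$, similarly $y_t$, and $V=\frac12t(1-t)\|x_1-x_2\|^2$. Thus
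$$tq(x_1)+(1-t)q(x_2)=q(x_t)+V. \tag{1.1}$$

**Definition 1.3.** Let $E\subseteq Y$ be a bounded convex set containing $0$. We call $F:\Omega\rightrightarrows Y$ *$E$-weakly convex* if
$$tF(x_1)+(1-t)F(x_2)\subseteq\operatorname{cl}\big(F(x_t)+VE\big)\quad\text{for all }x_1,x_2\in\Omega,\ t\in[0,1].$$
When $E=\rho B_Y$ with $\rho>0$, we say *$\rho$-weakly convex*.

Hypothesis (ii) implies $\rho$-weak convexity. For $y^*\in Y^*$ set
$$s(y^*)=\sup_{e\in E}\langle y^*,e\rangle,\qquad \Phi(y^*)=\sup_{(x,y)\in\operatorname{gph}F}\{\langle y^*,y\rangle-q(x)\}\in(-\infty,+\infty].$$

**Definition 1.4.** Let $\emptyset\ne D\subseteq Y$. A sequence $(x_n,y_n,y_n^*)$ with $(x_n,y_n)\in\operatorname{gph}F$ is *critical for $D$* if
$$s(y_n^*)=1,\qquad d(y_n,D)\to0,\qquad \Phi(y_n^*)-\langle y_n^*,y_n\rangle+q(x_n)\to0 .$$
The *critical radius* $r_D(F)$ is the infimum of $R$ and of the numbers $\liminf_n\|x_n-\bar x\|$ over all such sequences.

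In a critical sequence, $x_n$ is an approximate proximal point, at $\bar x$, of the scalar function $x\mapsto\inf_{y\in F(x)}\langle -y_n^*,y\rangle$. So $r_Y(F)$ measures the shortest proximal step among the normalized scalarizations of $F$. The radius depends on the chosen set $E$.

## 2 An Inverse Multifunction Theorem without Regularity

In this section $F$ is closed and $E$-weakly convex. For $\tau\ge0$ and $\theta\in[0,1]$ define $F_\tau(x)=\operatorname{cl}(F(x)+\tau E)$ and
$$\psi_\theta(y)=\sup_{s(y^*)\le\theta}\{\langle y^*,y\rangle-\Phi(y^*)\},\qquad \psi=\psi_1,\qquad \beta(y)=\sup_{s(y^*)=1}\{\langle y^*,y\rangle-\Phi(y^*)\}.$$
These functions are convex and lower semicontinuous. One has $\beta\le\psi$, and the choice $y^*=0$ shows that $0\le\psi_\theta\le\psi$. The function $\beta$ is either identically $-\infty$ or nowhere $-\infty$.

**Lemma 2.1.** (a) *If $y_i\in F_{\tau_i}(x_i)$ for $i=1,2$, then $y_t\in F_\tau(x_t)$ with $\tau=t\tau_1+(1-t)\tau_2+V$, and*
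$$q(x_t)+\tau=t\,(q(x_1)+\tau_1)+(1-t)(q(x_2)+\tau_2).$$

(b) *If $y\in F_\tau(x)$, then $\psi_\theta(y)\le q(x)+\theta\tau$.*

(c) *If $\psi(y)<\infty$, there are $x_n\in\Omega$, $\tau_n\ge0$ and $w_n\in Y$ such that*
$$w_n\in F_{\tau_n}(x_n),\qquad w_n\to y,\qquad \limsup_n\,(q(x_n)+\tau_n)\le\psi(y). \tag{2.1}$$

*Proof.* Part (a) follows from Definition 1.3, the convexity of $E$, and (1.1). For (b), note that $y\in F_\tau(x)$ gives $\langle y^*,y\rangle\le\Phi(y^*)+q(x)+\tau s(y^*)$.

For (c), consider the penalty function $P(y)=\inf\{q(x)+\tau:\ y\in F_\tau(x)\}$. It is proper and nonnegative, and it is convex by (a). Its conjugate is
$$P^*(y^*)=\Phi(y^*)+\sup_{\tau\ge0}\tau\,(s(y^*)-1),$$
so $P^{**}=\psi$. By the Fenchel–Moreau theorem, $\psi$ is the lower semicontinuous hull of $P$. This gives (c). □

**Theorem 2.2.** *Suppose that $\psi(y)<R^2/2$, and that $\beta(y)<\psi(y)$ or $\psi(y)=0$. Then $F^{-1}(y)$ is nonempty and has a unique point $x$ nearest to $\bar x$. Moreover, $q(x)=\psi(y)$.*

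*Proof.* We first find $\theta<1$ with $\psi_\theta(y)=\psi(y)$. If $\psi(y)=0$, any $\theta$ will do. Otherwise, let $\lambda=s(y^*)\in(0,1]$. Since $q<R^2/2$ on $\Omega$,
$$\begin{aligned}\langle y^*,y\rangle-\Phi(y^*)&=\inf_{(x,v)\in\operatorname{gph}F}\Big\{\lambda\big[\langle y^*/\lambda,y-v\rangle+q(x)\big]+(1-\lambda)q(x)\Big\}\\&\le\lambda\beta(y)+(1-\lambda)R^2/2 .\end{aligned}$$
For $\theta$ close to $1$, the supremum of the last expression over $\lambda\in(\theta,1]$ is less than $\psi(y)$. Hence $\psi_\theta(y)=\psi(y)$.

Call a sequence $(x_n,\tau_n,w_n)$ *minimizing* if it satisfies (2.1). For such a sequence, lower semicontinuity and Lemma 2.1(b) give
$$\limsup_n\,(q(x_n)+\tau_n)\le\psi_\theta(y)\le\liminf_n\,(q(x_n)+\theta\tau_n).$$
Therefore $\tau_n\to0$.

If $(x_n',\tau_n',w_n')$ is also minimizing, then by Lemma 2.1(a) so is
$$\Big(\frac{x_n+x_n'}2,\ \ \frac{\tau_n+\tau_n'}2+\frac{\|x_n-x_n'\|^2}8,\ \ \frac{w_n+w_n'}2\Big).$$
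Its second component must tend to zero, so $\|x_n-x_n'\|\to0$.

Apply this to pairs of subsequences of the sequence in Lemma 2.1(c). It follows that $(x_n)$ is Cauchy. Its limit $x$ satisfies $q(x)\le\psi(y)<R^2/2$, so $x\in\Omega$. Since $E$ is bounded and $\tau_n\to0$, there are $v_n\in F(x_n)$ with $v_n\to y$. Closedness gives $y\in F(x)$.

By Lemma 2.1(b), $q\ge\psi(y)$ on $F^{-1}(y)$. Hence $x$ is a nearest point and $q(x)=\psi(y)$. Any two nearest points define constant minimizing sequences, and so they coincide. □

## 3 The Exact Convexity Principle for Weakly Convex Multifunctions

Our main result has two parts: the principle itself, and the exactness of its radius.

**Theorem 3.1.** *Let $F:\Omega\rightrightarrows Y$ be closed and $E$-weakly convex, and let $D\subseteq Y$ be a convex set meeting $F(\bar x)$. For $0\le\varepsilon<r_D(F)$,*
$$F(B_\varepsilon)\cap D\;=\;\overline{\operatorname{conv}}\,F(B_\varepsilon)\cap D\;=\;D\cap\bigcup_{x\in B_\varepsilon}F_{\varepsilon^2/2-q(x)}(x). \tag{3.1}$$
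*In particular, this set is convex and closed relative to $D$. On it, the function $y\mapsto d(\bar x,F^{-1}(y))^2$ is convex, and the distance is attained at a unique point.*

*Proof.* Let $C=\{y\in D:\ \psi(y)\le\varepsilon^2/2\}$. This set is convex. By Lemma 2.1(b), and because $\psi$ is convex and lower semicontinuous, all three sets in (3.1) lie between $F(B_\varepsilon)\cap D$ and $C$.

It suffices to prove that $\beta<\psi$ on $C$. Indeed, Theorem 2.2 then gives $C\subseteq F(B_\varepsilon)$, the uniqueness of nearest points, and $d(\bar x,F^{-1}(\cdot))^2=2\psi$ on $C$. We may assume that $\beta\not\equiv-\infty$, so that $\beta$ is finite on $C$.

There is $\eta>0$ such that
$$q(x)-\beta(y)\ge\eta\quad\text{whenever }x\in B_\varepsilon,\ y\in F(x)\cap D. \tag{3.2}$$
Otherwise we would obtain a critical sequence with all $x_n\in B_\varepsilon$, contrary to $\varepsilon<r_D(F)$.

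Suppose that $y\in C$ and $\psi(y)>\beta(y)$. Theorem 2.2 provides $x\in B_\varepsilon$ with $y\in F(x)$ and $q(x)=\psi(y)$. By (3.2), $\psi(y)-\beta(y)\ge\eta$. Thus, on $C$, the function $\psi-\beta$ takes its values in $\{0\}\cup[\eta,\infty)$.

Take $\bar y\in F(\bar x)\cap D$. Then $\psi(\bar y)=0=q(\bar x)$, so $\bar y\in C$ and $\psi(\bar y)-\beta(\bar y)\ge\eta$. A finite lower semicontinuous convex function on a compact segment is continuous. Hence $\psi-\beta$ is continuous on $[\bar y,y]$ for each $y\in C$, and it stays at least $\eta$ along this segment. □

To state exactness, fix $\rho>0$ and take $E=\rho B_Y$. Let $\mathcal W$ be the set of $\rho$-weakly convex multifunctions $F:\Omega\rightrightarrows Y$ with nonempty closed values and bounded range. We equip it with the metric
$$\Delta(F,G)=\sup_{x\in\Omega}\operatorname{haus}(F(x),G(x)),$$
where $\operatorname{haus}$ is the Hausdorff distance.

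Weak convexity now says that $d(y_t,F(x_t))\le\rho V$ whenever $y_i\in F(x_i)$. This inequality passes to uniform limits, so $\mathcal W$ is complete. By (1.1), it also implies that $d(y,F(x))+\rho q(x)$ is convex on $\Omega\times Y$. This function is bounded on bounded sets, and is therefore continuous. In particular, every $F\in\mathcal W$ is closed.

For an open convex set $D\ne\emptyset$, the set $\mathcal W_D=\{F\in\mathcal W:\ F(\bar x)\cap D\neq\emptyset\}$ is open in $\mathcal W$. The *true radius of convexity* is
$$c_D(F)=\sup\{r\in[0,R]:\ F(B_\varepsilon)\cap D\text{ is convex for all }0\le\varepsilon<r\}.$$

**Theorem 3.2.** *Let $\dim X\ge2$ and $\dim Y\ge2$, and let $D\subseteq Y$ be nonempty, open and convex (for instance, $D=Y$). Then:*

(a) *for every $F\in\mathcal W_D$,*
$$r_D(F)=\lim_{\delta\downarrow0}\ \inf\{c_D(G):\ G\in\mathcal W_D,\ \Delta(F,G)<\delta\};$$

(b) *$c_D(F)=r_D(F)$ for all $F$ in a dense $G_\delta$ subset of $\mathcal W_D$.*

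*Proof.* By translating in $X$ and rescaling the norm of $Y$, we may assume that $\bar x=0$ and $\rho=1$. Then $s(y^*)=\|y^*\|$.

Define $\bar c_D$ like $c_D$, with $\operatorname{cl}F(B_\varepsilon)$ in place of $F(B_\varepsilon)$. As $D$ is open, $(\operatorname{cl}A)\cap D=\operatorname{cl}(A\cap D)\cap D$ for every set $A$. Together with Theorem 3.1, this gives
$$r_D\le c_D\le\bar c_D\quad\text{on }\mathcal W_D. \tag{3.3}$$

*Step 1: $r_D$ is lower semicontinuous and $\bar c_D$ is upper semicontinuous.*

Let $0\le\varepsilon<r_D(F)$. There is $\eta>0$ such that $\Phi(y^*)-\langle y^*,y\rangle+q(x)\ge\eta$ whenever $\|y^*\|=1$, $x\in B_\varepsilon$, $y\in F(x)$ and $d(y,D)\le\eta$. If $\Delta(F,G)<\eta/3$, the same statement holds for $G$ with $\eta/3$ in place of $\eta$. Hence $r_D(G)\ge\varepsilon$.

Next, let $F_j\to F$ with $\bar c_D(F_j)>\varepsilon$ for all $j$. Any two points of $(\operatorname{cl}F(B_\varepsilon))\cap D$ are limits of pairs of points of $F_j(B_\varepsilon)\cap D$. The segments joining these pairs lie in $\operatorname{cl}F_j(B_\varepsilon)$, so the limit segment lies in $\operatorname{cl}F(B_\varepsilon)$. Thus $(\operatorname{cl}F(B_\varepsilon))\cap D$ is convex. The same holds for all smaller radii, so $\bar c_D(F)\ge\varepsilon$.

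In the next three steps, for $F\in\mathcal W_D$ and all small $\delta>0$, we construct $G\in\mathcal W_D$ with
$$\Delta(F,G)\le\delta\,(4+\operatorname{diam}F(\Omega)),\qquad \bar c_D(G)<r_D(F)+\delta. \tag{3.4}$$
If $r:=r_D(F)$ equals $R$, take $G=F$. Otherwise let $0<\delta<\min\{1/2,R-r\}$. We shall thicken the values of $F$ and then make a shallow cut near an almost critical point.

*Step 2: the perturbation.*

Put $\zeta=\delta^2/3$ and $\delta'=\delta-3\zeta=\delta(1-\delta)$. From a suitable critical sequence choose $(x_0,v_0)\in\operatorname{gph}F$ and $y^*$ with $\|y^*\|=1$, $\|x_0\|<r+\delta$, $d(v_0,D)<\delta$, and
$$\langle y^*,v-v_0\rangle\le q(x)-q(x_0)+\zeta\quad\text{for all }(x,v)\in\operatorname{gph}F. \tag{3.5}$$
Choose $y_0$ with $\|y_0-v_0\|<\delta$ and $\langle y^*,y_0-v_0\rangle>\delta-\zeta$.

The assumptions on the dimensions provide a unit vector $w\perp x_0$, vectors $u,k\in Y$ and a functional $z^*\in Y^*$ with
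$$\langle y^*,u\rangle=\langle z^*,k\rangle=1,\qquad\langle y^*,k\rangle=\langle z^*,u\rangle=0 .$$
Consider the continuous convex function
$$g(x,y)=q(x_0)+\langle y^*,y-y_0\rangle+\gamma\,\big\|x-x_0-\langle z^*,y-y_0\rangle w\big\|.$$
Since $\operatorname{gph}F$ is bounded, we can fix $\gamma>0$ so that the last term is at most $\zeta$ on $\operatorname{gph}F$. Then (3.5) yields
$$g(x,v)\le q(x)-\delta'\quad\text{for all }(x,v)\in\operatorname{gph}F. \tag{3.6}$$
Define
$$H(x)=\{y\in Y:\ d(y,F(x))\le\delta,\ \ g(x,y)\le q(x)\}.$$
The set $H(x)$ is closed and contains $F(x)$, and $\operatorname{haus}(F(x),H(x))\le\delta$.

*Step 3: $H$ is $(1-\delta)^{-1}$-weakly convex.*

Let $y_i\in H(x_i)$ for $i=1,2$. The weak convexity of $F$, the convexity of $g$ and (1.1) give
$$d(y_t,F(x_t))\le\delta+V,\qquad g(x_t,y_t)\le q(x_t)+V .$$
If $V=0$, then $y_t\in H(x_t)$. If $V>0$, choose $v\in F(x_t)$ with
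$$\|y_t-v\|\le\delta+\frac V{1-\delta}=\frac{\delta'+V}{1-\delta}.$$
Put $\lambda=\delta'/(\delta'+V)$ and $y'=v+\lambda(y_t-v)$. Then $\|y'-v\|\le\delta$ and, by (3.6),
$$g(x_t,y')\le q(x_t)-(1-\lambda)\delta'+\lambda V=q(x_t).$$
Hence $y'\in H(x_t)$. Moreover $\|y_t-y'\|\le V/(1-\delta)$, as required.

Now choose $p\in D$ with $\|p-y_0\|<2\delta$, and set
$$T(y)=p+(1-\delta)(y-y_0),\qquad G(x)=T(H(x)).$$
Then $G\in\mathcal W$. For $y\in H(\Omega)$ we have $\|T(y)-y\|\le2\delta+\delta(\operatorname{diam}F(\Omega)+2\delta)$. This gives the first inequality in (3.4). In particular, $G\in\mathcal W_D$ when $\delta$ is small.

*Step 4: loss of convexity.*

For $a>0$ let
$$\varepsilon=\sqrt{\|x_0\|^2+a^2},\qquad x_\pm=x_0\pm aw,\qquad \hat y=y_0+\tfrac12a^2u,\qquad y_\pm=\hat y\pm ak .$$
Then $\|x_\pm\|=\varepsilon$ and $g(x_\pm,y_\pm)=\varepsilon^2/2=q(x_\pm)$. The function $d(y,F(x))$ is continuous and is less than $\delta$ at $(x_0,y_0)$. Also $T(y_0)=p\in D$. We can therefore fix $a$ so small that $\varepsilon<r+\delta$, $y_\pm\in H(x_\pm)$ and $T(y_\pm)\in D$.

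We claim that $\hat y\notin\operatorname{cl}H(B_\varepsilon)$. If $x_n\in B_\varepsilon$, $y_n\in H(x_n)$ and $y_n\to\hat y$, then
$$\frac{\varepsilon^2}2+\gamma\|x_n-x_0\|+o(1)=g(x_n,y_n)\le q(x_n)\le\frac{\varepsilon^2}2 .$$
This forces both $x_n\to x_0$ and $q(x_n)\to\varepsilon^2/2$, which is impossible because $q(x_0)<\varepsilon^2/2$.

Thus $(\operatorname{cl}G(B_\varepsilon))\cap D$ contains $T(y_+)$ and $T(y_-)$ but not their midpoint. So $\bar c_D(G)\le\varepsilon$, and (3.4) is proved.

*Step 5: conclusion.*

In (a), the inequality $\le$ follows from (3.3) and the lower semicontinuity of $r_D$. The reverse inequality follows from (3.3) and (3.4).

The sets $\{F\in\mathcal W_D:\ \bar c_D(F)-r_D(F)<1/j\}$, $j\ge1$, are open by Step 1. They are dense by (3.4) and the lower semicontinuity of $r_D$. By Baire's theorem their intersection is a dense $G_\delta$ set. On it, (3.3) gives $c_D=r_D$. □

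Equality in (b) need not hold for every $F$. For example, a constant multifunction in $\mathcal W$ has $r_Y=0$ and $c_Y=R$.

We next derive Theorem 1.2, with weaker restrictions on the radii and a stronger conclusion.

**Corollary 3.3.** *Under the hypotheses of Theorem 1.2, take $R=R_1$, $E=\rho B_Y$ and $D=B[\bar y,\varepsilon_2]$. If*
$$\varepsilon_1\le1/(\alpha\rho),\qquad\varepsilon_1<R_1,\qquad\varepsilon_2<R_2,$$
*then $\varepsilon_1<r_D(F)$. Hence all conclusions of Theorem 3.1 hold with $\varepsilon=\varepsilon_1$.*

*Proof.* The inequalities in (i) are strict, so (i) also holds with some $\alpha_0\in(0,\alpha)$. Consider a critical sequence with $\|x_n-\bar x\|\to\ell<R$. It is enough to show that $\ell\ge1/(\alpha_0\rho)$. Note that $\|y_n^*\|=1/\rho$.

Fix $R'\in(\ell,R)$ and apply Ekeland's variational principle (see [3]) on the complete set $\operatorname{gph}F\cap(B_{R'}\times Y)$. We obtain $\delta_n\to0$ and points $(x_n',y_n')$, at distance $o(1)$ from $(x_n,y_n)$, which minimize
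$$q(x)-\langle y_n^*,y\rangle+\delta_n(\|x-x_n'\|+\|y-y_n'\|)$$
on that set. For large $n$ they satisfy $\|x'_n-\bar x\|<R'$ and belong to $U$. Passing to contingent directions gives
$$\langle y_n^*,k\rangle\le(\|x_n'-\bar x\|+\delta_n)\|h\|+\delta_n\|k\|\quad\text{for }k\in DF(x_n',y_n')(h). \tag{3.7}$$

Under the first alternative in (i), every $k\in B_Y$ occurs here with some $h$ of norm at most $\alpha_0$. Taking the supremum over $k$ and letting $n\to\infty$ yields $1/\rho\le\alpha_0\ell$.

Under the second alternative, apply the fuzzy sum rule for Fréchet subdifferentials in the Asplund space $X\times Y$ (see [3] and [9, (1.1)]). It gives points $(x_n'',y_n'')\in U$ and $x_n^*\in D^*F(x_n'',y_n'')(z_n^*)$ with
$$\|z_n^*+y_n^*\|\to0,\qquad \|x_n^*+x_n'-\bar x\|\to0.$$
Since $\|x_n^*\|\ge\|z_n^*\|/\alpha_0$, we again get $1/\rho\le\alpha_0\ell$. □

Theorem 1.1 follows in the same way. There $f$ is $L$-weakly convex, and (3.7) gives $\|f'(x_n')^*y_n^*\|\le\ell+o(1)$. Hence $(\nu-L\ell)/L\le\ell$, so $r_Y(f)\ge\min\{R,\nu/(2L)\}$.

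The next statement involves neither derivatives nor critical sequences.

**Corollary 3.4.** *Let $F:\Omega\rightrightarrows Y$ be closed and $E$-weakly convex, and put*
$$D_0=\{y\in Y:\ y+\tfrac12R^2E\subseteq\overline{\operatorname{conv}}\,F(\Omega)\}.$$
*The conclusions of Theorem 3.1 hold with $D=D_0$ for every $0\le\varepsilon<R$. The factor $\frac12$ in the definition of $D_0$ cannot be decreased.*

*In particular, if $F$ is $\rho$-weakly convex and $B[\bar y,\sigma]\subseteq\overline{\operatorname{conv}}\,F(\Omega)$, then $F(B_{\varepsilon_1})\cap B[\bar y,\varepsilon_2]$ is closed and convex whenever $0\le\varepsilon_1<R$ and $0\le\varepsilon_2\le\sigma-\rho R^2/2$.*

*Proof.* The set $D_0$ is closed and convex. For $y\in D_0$ and $s(y^*)=1$,
$$\Phi(y^*)\ge\sup_{v\in F(\Omega)}\langle y^*,v\rangle-R^2/2\ge\langle y^*,y\rangle .$$
Hence $\beta(y)\le0\le\psi(y)$. Theorem 2.2 therefore applies at every $y\in D_0$ with $\psi(y)\le\varepsilon^2/2$. We conclude as in the first two paragraphs of the proof of Theorem 3.1.

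For optimality, regard $X=Y=\mathbb C$ as real spaces. The mapping $f(z)=z^2/2$ is $1$-weakly convex. Take $\bar x=\eta\in(0,R)$, so that $f(\Omega)\supseteq B(0,(R-\eta)^2/2)$. If $0\le c<1/2$ and $\eta$ is small, the set defined like $D_0$ with factor $c$ contains a neighborhood of $0$. However,
$$f(B_\eta)=\{te^{i\varphi}:\ 0\le t\le\eta^2(1+\cos\varphi)\}.$$
This cardioid contains conjugate pairs with negative real part arbitrarily near $0$, and it contains no negative real number. Its intersection with any neighborhood of $0$ is therefore nonconvex. □

**Example 3.5.** Let $\bar x=0$, $m\ge1$, and let $k_0,\dots,k_m$ be continuous convex functions on $X$. Suppose that for some unit vector $h$ and some $\gamma>0$,
$$k_0(x+th)\le k_0(x),\qquad k_i(x+th)\le k_i(x)-\gamma t\quad(i\ge1)$$
for all $x\in X$ and $t\ge0$. Define
$$F(x)=\big(k_0(x),\,k_1(x)-q(x),\dots,k_m(x)-q(x)\big)+\mathbb R_+^{m+1}.$$
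By (1.1), $F$ is $E$-weakly convex, where $E$ is the segment joining $0$ to $(0,-1,\dots,-1)$.

If $s(y^*)=1$ and $\Phi(y^*)<\infty$, then $y^*=-(\lambda_0,\dots,\lambda_m)$ with all $\lambda_i\ge0$ and $\lambda_1+\dots+\lambda_m=1$. Moving from $x$ in the direction $h$ shows that
$$\Phi(y^*)-\langle y^*,y\rangle+q(x)\ge\gamma(R-\|x\|)\quad\text{for }x\in\Omega,\ y\in F(x).$$
Hence $r_Y(F)=R$ for every $R$, and every closed ball centered at $0$ has a closed convex image.

For $k_0(x)=\|x-\langle x,h\rangle h\|$, the range of $F$ lies in a half-space whose boundary contains $\bar y=(0,k_1(0),\dots,k_m(0))\in F(0)$. Thus hypothesis (i) of Theorem 1.2 fails at $(0,\bar y)$ for every choice of constants.

**Remark 3.6.** Suppose that $X$ is only a Banach space in which $tq(x_1)+(1-t)q(x_2)\ge q(x_t)+\kappa V$ for some $\kappa>0$. An example is $L^p$ with $1<p\le2$ and $\kappa=p-1$ (see [1]). Replace $E$ by $E/\kappa$ in the definitions of $s$, $F_\tau$ and $D_0$. Lemma 2.1(a) then holds with $\kappa V$ in place of $V$ and with $\le$ in place of the displayed equality. The proofs of Theorems 2.2 and 3.1, and of the convexity statement for $D_0$, are otherwise unchanged.

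## 4 Application: Convex Reformulation of Local Programming

Let $f_0:X\to\mathbb R$ be lower semicontinuous, let $G:X\rightrightarrows\mathbb R^m$ be closed, and let $0\in G(\bar x)$. Following [9, 11], we study the local problem
$$\min f_0(x)\quad\text{subject to}\quad 0\in G(x),\ \ \|x-\bar x\|\le\varepsilon. \tag{4.1}$$
Put $F(x)=[f_0(x),+\infty)\times G(x)$, $D=\mathbb R\times\{0\}$, and
$$L(x,\lambda,y^*)=\lambda f_0(x)+\inf_{y\in G(x)}\langle y^*,y\rangle .$$
In [9, Theorem 4.1], regularity is required at all values of $F$ over a neighborhood of $\bar x$. The radius $r_D(F)$ involves only asymptotically feasible sequences.

**Theorem 4.1.** *Suppose that $F$ is $E$-weakly convex on $\Omega$, that $0\le\varepsilon<r_D(F)$, and that the value $v$ of (4.1) is finite. Then:*

(a) *problem (4.1) has a solution, and $v$ is also the value of the convex program in $(x,\mu)$*
$$\min\mu\quad\text{subject to}\quad x\in B_\varepsilon,\ \ (\mu,0)\in\operatorname{cl}\Big(F(x)+\tfrac12\big(\varepsilon^2-\|x-\bar x\|^2\big)E\Big); \tag{4.2}$$

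(b) *there is $(\lambda,y^*)\ne(0,0)$ with $\lambda\ge0$ such that every solution $\hat x$ of (4.1) satisfies*
$$L(x,\lambda,y^*)\ge L(\hat x,\lambda,y^*)\ \text{ for all }x\in B_\varepsilon,\qquad\inf_{y\in G(\hat x)}\langle y^*,y\rangle=0 .$$

*Proof.* The multifunction $F$ is closed, and $(f_0(\bar x),0)\in F(\bar x)\cap D$. The feasible set of (4.2) is convex by Lemma 2.1(a). By Theorem 3.1, the set $\{\mu:\ (\mu,0)\in F(B_\varepsilon)\}$ is closed, so it equals $[v,\infty)$. By (3.1), it is also the set of feasible values of (4.2). This proves (a).

The first equality in (3.1) shows that $\overline{\operatorname{conv}}\,F(B_\varepsilon)$ contains $(v,0)$ but no point $(\mu,0)$ with $\mu<v$. It therefore has a supporting hyperplane at $(v,0)$. Thus there is $(\lambda,y^*)\neq(0,0)$ with
$$\lambda\mu+\langle y^*,y\rangle\ge\lambda v\quad\text{for all }(\mu,y)\in F(B_\varepsilon).$$
Letting $\mu\to\infty$ gives $\lambda\ge0$. Taking $\mu=f_0(x)$ gives $L(x,\lambda,y^*)\ge\lambda v$ on $B_\varepsilon$. At a solution $\hat x$ we have $f_0(\hat x)=v$ and $0\in G(\hat x)$, so $L(\hat x,\lambda,y^*)\le\lambda v$. Equality follows, and with it both assertions in (b). □
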